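# A Short Convergence Proof for a Nonmonotone Globalization of the Barzilai-Borwein Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Grippo and Sciandrone for descent methods that combine a nonmonotone watchdog test with a nonmonotone linesearch. The hypotheses are the original ones: a continuously differentiable objective with a compact initial level set, gradient related directions, and two conditions on the linesearch. If the method does not stop at a stationary point, then every limit point is stationary and none is a local maximizer. The proof rests on one explicit inequality, which bounds the decrease accepted at a single iteration in terms of the fall of the reference value over one memory length. It extracts no convergent subsequences and contains no induction on limits.

**Keywords:** Barzilai-Borwein method, nonmonotone techniques, watchdog technique, global convergence, unconstrained optimization

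## 1. Introduction

We are concerned with the unconstrained problem

$$\min_{x\in R^n} f(x), \tag{1}$$

with $f$ continuously differentiable. The gradient method of Barzilai and Borwein (BB) [1] moves from $x^k$ along $d^k=-\nabla f(x^k)/\alpha^k$, where the scalar $\alpha^k$ comes from secant information. These steps need not decrease $f$. For this reason Raydan [11] globalized the method by comparing each new function value with the reference value

$$F^k=\max_{0\le j\le \min(k,M)} f(x^{k-j}) \tag{2}$$

of Grippo, Lampariello and Lucidi [4], where $M\ge 0$ is a fixed integer.

Grippo and Sciandrone [5] combined this rule with the watchdog technique [2], so that several BB steps can be taken before any test is made. Their main theorem [5, Propositions 1 and 2] assumes a compact initial level set and the conditions on directions and linesearch recalled in Section 2. It asserts that the limit points of an infinite run are stationary and are not local maximizers.

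The central difficulty is to show that $\{f(x^k)\}$ converges, when only $\{F^k\}$ is known to be monotone. We know of two ways of doing this.

The first comes from [4] and is the one used in [5]. It follows the indices at which the maximum in (2) is attained, proves two limit relations by a joint induction on the lag behind these indices, and then returns to the whole sequence. It remains in use, also for nonsmooth objectives; see [6, 10] and [7, Lemma 3.7].

The second, which is the shortest known to us, is due to Olikier and Waldspurger [8, Section 5.2]. For projected gradient descent, they extract a subsequence along which a whole block of consecutive iterates converges, and then reason on the limits of that block. Their argument needs no compact level set. Watchdog steps are outside their setting.

Here we obtain the convergence of $\{f(x^k)\}$ from the inequality

$$0\le F^k-f(x^{k+1})\le \omega_M\big(F^k-F^{k+M+1}\big),$$

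where $\omega_M$ is an explicit function, independent of $k$, that tends to zero with its argument. The right-hand side vanishes in the limit simply because $\{F^k\}$ converges.

The underlying idea, that closeness to the reference value passes from an iterate to its predecessor, belongs to [4]. Dai [3] also carries an inequality across a block of iterations, in his case for gradient norms and with a Lipschitz continuous gradient. What we add is to freeze the reference value and express the idea through a single modulus of continuity. The propagation then takes one line and is finished before any limit is taken. We also exclude local maximizers by a direct appeal to the stopping test, in place of the strictly decreasing subsequence built in [4, 5]. The theorem is not new; the contribution is its proof.

Section 2 states the algorithm and contains the complete proof of the theorem. Section 3 is a supplement, showing that the linesearch of [5] meets the hypotheses; its proof is in the Appendix. Section 4 has some final comments.

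## 2. Convergence of the nonmonotone stabilization strategy

We first recall the setting of [5]. The norm is Euclidean and $R^+=[0,\infty)$.

**Condition 1.** For some constants $c_1,c_2>0$ and all $k$:

- (i) $\|d^k\|\le c_1\|\nabla f(x^k)\|$;
- (ii) $\nabla f(x^k)^Td^k\le -c_2\|\nabla f(x^k)\|^2$.

When $\nabla f(x^k)\ne0$, this condition and the Cauchy-Schwarz inequality give

$$c_2\|\nabla f(x^k)\|\le\|d^k\|,\qquad c_2\|\nabla f(x^k)\|\le c_1\,\frac{|\nabla f(x^k)^Td^k|}{\|d^k\|}. \tag{3}$$

**Definition 1** ([9]). We call $\sigma:R^+\to R^+$ a *forcing function* if $\sigma(t^k)\to0$ implies $t^k\to0$ for every sequence $\{t^k\}$ in $R^+$.

Equivalently, $\inf_{s\ge r}\sigma(s)>0$ for every $r>0$. In particular, the minimum of two forcing functions is a forcing function.

**Condition 2.** Let $K$ be a set of iterations at which $x^{k+1}=x^k+\lambda^kd^k$, with $\lambda^k\ge0$ returned by the linesearch. Then:

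- (i) $f(x^{k+1})\le F^k-\sigma_l(\lambda^k\|d^k\|)$ for $k\in K$, where $\sigma_l$ is a fixed forcing function;
- (ii) if $K$ is infinite, $\{f(x^k)\}$ converges and $\{x^k\}_K$ is bounded, then $\nabla f(x^k)^Td^k/\|d^k\|\to0$ along $K$.

**Algorithm NMS1** ([5])

**Data.** $x^0\in R^n$, integers $N\ge1$ and $M\ge0$, a forcing function $\sigma$. Set $k=0$.

**While** $\nabla f(x^k)\neq0$ **do**

**Step 1.** Choose $d^k$ subject to Condition 1.

**Step 2.** Set $z_1^k=x^k+d^k$ and generate $z_2^k,\dots,z_N^k$ by any local method.

**Step 3.** If

$$f(z_N^k)\le F^k-\max_{1\le i\le N}\sigma(\|z_i^k-x^k\|), \tag{4}$$

set $x^{k+1}=z_N^k$. Otherwise set $x^{k+1}=x^k+\lambda^kd^k$, using a linesearch that satisfies Condition 2.

**Step 4.** Increase $k$ by one.

**end while**

**Assumption 1.** The set $\mathcal L^0=\{x: f(x)\le f(x^0)\}$ is compact.

With the forcing function $\tilde\sigma=\min\{\sigma,\sigma_l\}$, both branches of Step 3 give

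$$f(x^{k+1})\le F^k-\tilde\sigma(\|x^{k+1}-x^k\|). \tag{5}$$

For $t\ge0$ define

$$\omega(t)=t+\sup\big\{|f(y)-f(x)| :\ x,y\in\mathcal L^0,\ \tilde\sigma(\|y-x\|)\le t\big\}, \tag{6}$$

where the supremum of the empty set is $0$. Under Assumption 1, $\omega$ is finite and nondecreasing, and $\omega(t)\ge t$. Moreover $\omega(0)=0$ and $\omega(t)\to0$ as $t\to0$. Indeed, for any $r>0$ the constraint in (6) implies $\|y-x\|<r$ once $t<\inf_{s\ge r}\tilde\sigma(s)$, and $f$ is uniformly continuous on $\mathcal L^0$. The $M$-fold composition $\omega_M=\omega\circ\dots\circ\omega$ inherits these properties ($\omega_0$ is the identity).

**Lemma 1.** *Let Assumption 1 hold and let $\{x^k\}$ satisfy (5) for all $k$. Then $\{x^k\}$ lies in $\mathcal L^0$, the sequence $\{F^k\}$ is nonincreasing with a finite limit $F^*$, and*

$$0\le F^k-f(x^{k+1})\le\omega_M\big(F^k-F^{k+M+1}\big)\qquad\text{for all }k. \tag{7}$$

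*In particular, $F^k-f(x^{k+1})\to0$.*

**Proof:** By (2) and (5), $F^{k+1}\le\max\{F^k,f(x^{k+1})\}=F^k$. Hence $f(x^k)\le F^k\le f(x^0)$, so $x^k\in\mathcal L^0$ and $\{F^k\}$ is bounded below.

Fix $k$ and put $e_j=F^k-f(x^j)\ge0$ for $j>k$. Since $F^j\le F^k$, (5) gives $\tilde\sigma(\|x^{j+1}-x^j\|)\le e_{j+1}$. Thus, by (6),

$$e_j=e_{j+1}+f(x^{j+1})-f(x^j)\le\omega(e_{j+1}).$$

By (2), one of $e_{k+1},\dots,e_{k+M+1}$ equals $F^k-F^{k+M+1}$. It is reached from $e_{k+1}$ by at most $M$ applications of the last inequality, and this gives (7). $\square$

We can now prove the theorem, which comprises Lemma 2 and Propositions 1 and 2 of [5]. Let $W$ be the set of iterations at which $z_N^k$ is accepted, and $S$ the set of those at which the linesearch is used. A limit along a finite index set is regarded as vacuously true.

**Proposition 1.** *Let $f$ be continuously differentiable, let Assumption 1 and Conditions 1 and 2 hold, and suppose that Algorithm NMS1 generates an infinite sequence $\{x^k\}$. Then:*

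- (i) *$\{x^k\}$ lies in $\mathcal L^0$, $\{f(x^k)\}$ converges, and $\|x^{k+1}-x^k\|\to0$;*
- (ii) *for each $i$, $\|z_i^k-x^k\|\to0$ along $W$, so that every limit point of $\{z_i^k\}_W$ is a limit point of $\{x^k\}$;*
- (iii) *$\nabla f(x^k)\to0$, so that every limit point of $\{x^k\}$ is stationary;*
- (iv) *no limit point of $\{x^k\}$ is a local maximizer of $f$.*

**Proof:** By Lemma 1, $x^k\in\mathcal L^0$ and $F^k-f(x^{k+1})\to0$. Hence $f(x^k)\to F^*$, and the terms subtracted from $F^k$ in (5), and in (4) for $k\in W$, tend to zero. Definition 1 then gives (i) and (ii).

Along $W$ we have $d^k=z_1^k-x^k\to0$, by (ii). Along $S$ we have $\nabla f(x^k)^Td^k/\|d^k\|\to0$, by (i) and Condition 2(ii). The two inequalities (3) now give (iii).

Finally, suppose that a limit point $\bar x$ is a local maximizer. Then $f\le f(\bar x)=F^*$ on some open ball $B$ centered at $\bar x$. Since the steps tend to zero, $B$ contains $M+1$ consecutive iterates $x^k,\dots,x^{k+M}$. One of them has the value $F^{k+M}\ge F^*$, and so it maximizes $f$ on $B$. The gradient vanishes there, and the algorithm would have stopped. This proves (iv). $\square$

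As observed in [5], the result also covers Algorithm NMS2 of that paper, which tests each tentative point in turn and accepts the first one that passes. If $z_i^k$ is accepted, setting $z_h^k=z_i^k$ for $h>i$ turns that test into (4). The proof above never uses the reason for which the linesearch is called, so it applies unchanged.

## 3. The nonmonotone line search

Condition 2 is a hypothesis of Proposition 1, so the proof of the theorem is already complete. To reach a concrete method, we check the condition for the linesearch proposed in [5]. Its acceptance test is

$$f(x^k+\lambda d^k)\le F^k+q^k(\lambda),\qquad q^k(\lambda)=\gamma_1\lambda\nabla f(x^k)^Td^k-\gamma_2\lambda^2\|d^k\|^2, \tag{8}$$

where $0\le\gamma_1<1$, $\gamma_2\ge0$ and $\gamma_1+\gamma_2>0$.

**Algorithm NLS** ([5])

**Data.** Constants $0<\theta_l<\theta_u<1<\rho_l<\rho_u$ and a threshold $\Delta^k\ge0$. A fixed finite bound $\bar\lambda\ge1$ if $\gamma_2=0$, and $\bar\lambda=\infty$ otherwise.

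**Step 1.** Start from $\lambda=1$. While (8) fails, multiply $\lambda$ by some $\theta\in[\theta_l,\theta_u]$.

**Step 2.** If $\lambda=1$, $\|d^k\|<\Delta^k$ and $f(x^k+d^k)<f(x^k)$, repeatedly choose $\rho\in[\rho_l,\rho_u]$ and replace $\lambda$ by $\rho\lambda$, for as long as $\rho\lambda\le\bar\lambda$ and

$$f(x^k+\rho\lambda d^k)<\min\{f(x^k+\lambda d^k),\ f(x^k)+q^k(\rho\lambda)\}.$$

**Step 3.** Return $\lambda^k=\lambda$.

**Proposition 2.** *Let $f$ be continuously differentiable and bounded below. Suppose that, whenever Algorithm NLS is called, $\nabla f(x^k)\ne0$ and $d^k$ satisfies Condition 1. Then each call terminates, and Condition 2 holds with $\sigma_l(t)=\eta t^2$ for some $\eta>0$.*

For $\gamma_2>0$, Proposition 4 of [5] also admits arbitrary descent directions. We do not reprove that extension, which the convergence theorem does not use. Under Condition 1 only the backtracking step has to be examined, whereas [5] distinguishes five ways of leaving the search.

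Assumption 1 implies that $f$ is bounded below. If $0<\alpha_\ell\le\alpha^k\le\alpha_u$ for all $k$, the BB direction satisfies Condition 1 with $c_1=1/\alpha_\ell$ and $c_2=1/\alpha_u$. Therefore, under Assumption 1, Proposition 1 applies to every infinite run of the safeguarded BB method globalized by Algorithms NMS1 and NLS.

## 4. Concluding remarks

In Lemma 1, compactness serves only to make $f$ bounded below and uniformly continuous on $\mathcal L^0$. The lemma and its proof remain valid in any normed space under these two hypotheses.

Because (7) holds at every iteration, it also gives a finite bound. The nonnegative numbers $F^k-F^{k+M+1}$ sum to at most $(M+1)(f(x^0)-F^*)$. Hence, under the hypotheses of Lemma 1 and for any $t>0$, the inequality $\tilde\sigma(\|x^{k+1}-x^k\|)\le\omega_M(t)$ fails for at most $(M+1)(f(x^0)-F^*)/t$ indices $k$.

## Appendix

**Proof of Proposition 2**

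As $\lambda\downarrow0$,

$$\frac{f(x^k+\lambda d^k)-f(x^k)-q^k(\lambda)}{\lambda}\to(1-\gamma_1)\nabla f(x^k)^Td^k<0.$$

Since $f(x^k)\le F^k$, (8) holds for all small $\lambda>0$, and Step 1 ends. Step 2 ends because $f$ is bounded below, while $q^k(\lambda)\to-\infty$ as $\lambda\to\infty$.

The returned stepsize satisfies (8) and $\lambda^k\le\bar\lambda$. If $\gamma_2>0$, Condition 2(i) follows with $\eta=\gamma_2$. If $\gamma_2=0$, it follows from Condition 1, which gives

$$q^k(\lambda^k)\le-\frac{\gamma_1c_2}{c_1^2}\,\lambda^k\|d^k\|^2\le-\frac{\gamma_1c_2}{c_1^2\bar\lambda}\,(\lambda^k\|d^k\|)^2.$$

Now assume the hypotheses of Condition 2(ii). The sequences $\{F^k\}$ and $\{f(x^k)\}$ have the same limit, so Condition 2(i) yields $\lambda^k\|d^k\|\to0$ along $K$. Suppose that

$$\nabla f(x^k)^Td^k\le-\varepsilon\|d^k\|$$

for some $\varepsilon>0$ and all $k$ in an infinite set $K_1\subseteq K$. On $K_1$ we have $\|\nabla f(x^k)\|\ge\varepsilon$, so $\|d^k\|\ge c_2\varepsilon$ by (3), and therefore $\lambda^k\to0$.

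For large $k\in K_1$ the search has thus backtracked, and (8) has failed at some $t^k\in(0,\lambda^k/\theta_l]$. In particular, $f(x^k+t^kd^k)-f(x^k)>q^k(t^k)$. As in the usual analysis of Armijo's rule, the mean value theorem gives a point $u^k$ with $\|u^k-x^k\|\le t^k\|d^k\|$ and

$$\nabla f(u^k)^Td^k>\gamma_1\nabla f(x^k)^Td^k-\gamma_2t^k\|d^k\|^2.$$

Subtracting $\nabla f(x^k)^Td^k$ and dividing by $\|d^k\|$, we obtain

$$\|\nabla f(u^k)-\nabla f(x^k)\|+\gamma_2t^k\|d^k\|>(1-\gamma_1)\varepsilon.$$

The left-hand side tends to zero along $K_1$, because $t^k\|d^k\|\to0$, $\{x^k\}_K$ is bounded, and $\nabla f$ is uniformly continuous on bounded sets. This is a contradiction. Since $\nabla f(x^k)^Td^k<0$ on $K$, Condition 2(ii) follows. $\square$

## References

1. J. Barzilai and J.M. Borwein, "Two-point step size gradient methods," *IMA J. Numer. Anal.*, vol. 8, pp. 141–148, 1988.
2. R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal, and H.C. Pedersen, "The watchdog technique for forcing convergence in algorithms for constrained optimization," *Math. Programming Study*, vol. 16, pp. 1–17, 1982.
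3. Y.H. Dai, "On the nonmonotone line search," *J. Optim. Theory Appl.*, vol. 112, pp. 315–330, 2002.
4. L. Grippo, F. Lampariello, and S. Lucidi, "A nonmonotone line search technique for Newton's method," *SIAM J. Numer. Anal.*, vol. 23, pp. 707–716, 1986.
5. L. Grippo and M. Sciandrone, "Nonmonotone globalization techniques for the Barzilai-Borwein gradient method," *Comput. Optim. Appl.*, vol. 23, pp. 143–169, 2002.
6. C. Kanzow and P. Mehlitz, "Convergence properties of monotone and nonmonotone proximal gradient methods revisited," *J. Optim. Theory Appl.*, vol. 195, pp. 624–646, 2022.
7. P. Liu, B. Mordukhovich, and H. Shen, "Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization," arXiv:2612.26320, 2026.
8. G. Olikier and I. Waldspurger, "Projected gradient descent accumulates at Bouligand stationary points," arXiv:2403.02530, 2024.
9. J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
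10. Y. Qian, T. Tao, S. Pan, and H. Qi, "GLL-type nonmonotone descent methods revisited under Kurdyka-Łojasiewicz property," arXiv:2504.11385, 2025.
11. M. Raydan, "The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem," *SIAM J. Optim.*, vol. 7, pp. 26–33, 1997.
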